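\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CR}{\mathrm{CR}}

\title{A Short Proof of the Competitive Ratio Bounds for Dynamic Matching Markets in Power Distribution Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the guarantees of Muthirayan, Parvania and Khargonekar for two online algorithms that match unit flexible loads to random renewable generation, with the grid as a backup. Their results cover two scenarios: (i) mean generation exceeds mean load, and (ii) it does not. Both follow from one inequality, valid on every realization, that bounds welfare from below by the generation less the supply-demand mismatch in each period. Let $\sigma$ be the combined standard deviation of load and generation, whose joint law is the same in each period, and let $n_{sm}>0$ be the mean of the smaller of the two. In the first scenario the competitive ratio is at least $1-\sqrt2\,\sigma/n_{sm}$. In the second, we recover the original bound without its assumption that later loads are more critical. If the second algorithm's grid quota is rounded to the nearest integer, the offset in that bound disappears and the ratio is at least $1-2\sqrt2\,\sigma/n_{sm}$.
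\end{abstract}

\section{Introduction}
Solar and wind generation in a distribution network seldom equals the local demand of the moment. Many loads can wait, so a market platform can hold them back in the hope of renewable energy instead of buying from the grid at once. Waiting lowers the value of the service, however, and the platform must decide without knowing future supply or demand.

Muthirayan, Parvania and Khargonekar \cite{mpk} model this trade-off and propose two online algorithms, $M_1$ and $M_2$. Their main theorem states that, when mean generation exceeds mean load, the relative welfare loss of $M_1$ is at most linear in the standard deviation of supply and demand. A second theorem treats $M_2$ in the opposite scenario. We show that both can be proved by counting, one period at a time.

\subsection{Related Work}
The closest work is \cite{mpk}, from which we take the model, the algorithms and the performance measures. Its proof of the main theorem has two parts. An exchange argument, based on sequences of reassignments of renewable units, compares the algorithm with the offline optimum. Grid purchases are then estimated over intervals of backlog with the Cauchy--Schwarz and Hoeffding inequalities. We use neither part, but we do reuse the elementary lower bound on the offline optimum from that proof. A count of the new arrivals left unmatched in a period also appears in \cite[App.~B]{mpk}, where it is combined with an assumption on the order of criticalities. The later papers \cite{drl,gridaware} develop reinforcement learning policies for such markets. We are not aware of another proof of the theorems of \cite{mpk}.

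Competitive analysis of online matching goes back to \cite{kvv}, and online market clearing is studied in \cite{bsz}. Our comparison with the optimum follows a pattern familiar from revenue management \cite{gvr}: bound the optimum by a deterministic quantity, and bound the shortfall of a policy by a standard deviation. No result of these papers is needed below.

\subsection{Contribution and Paper Structure}
The proof rests on one observation. \emph{If a new load is made to wait at a cost, then all the renewable energy of that period has gone to new loads.} The number of loads that start a costly wait is therefore bounded by the shortage in the current period, whatever the backlog may be. The triangle inequality does the rest.

This proves both theorems of \cite{mpk}, with explicit constants that do not depend on the horizon. It needs no independence, no bound on supply or arrivals beyond finite variance, and no ordering of criticalities. The offset in the second theorem is reduced to the error made in rounding a quota to a whole number of loads.

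Section II gives the model. Section III states the algorithms and theorems. Section IV examines two small markets, and Section V concludes. The complete proofs are in the two appendices.

\section{Generation and Flexible Load Models}

\subsection{Supply Model}
The market runs in periods $t=1,\dots,T$. Grid supply (GS) is unlimited and costs $c>0$ per unit. Distributed renewable energy sources (D-RES) provide a whole number $S_t\ge0$ of units in period $t$. These units are free and cannot be stored. We write $\mu_s$ and $\sigma_s$ for the mean and standard deviation of $S_t$.

\subsection{Flexible Load Model}
The market starts empty. In period $t$ there arrive $n_t$ loads, each asking for one unit; $n_t$ has mean $\mu_n$ and standard deviation $\sigma_n$. Load $k$ has an arrival time $a^k$, a deadline $d^k\ge a^k$ and a criticality $b^k\ge0$. It is \emph{active} from its arrival until it is served, and its willingness to pay is
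\begin{equation}\label{eq:pi}
\pi^k_t=c-b^k(t-a^k)>0,\qquad a^k\le t\le d^k .
\end{equation}
Subject to \eqref{eq:pi}, deadlines and criticalities are arbitrary.

We assume that the pairs $(n_t,S_t)$ have a common law with finite variances, and put
\[
\sigma=\sqrt{\sigma_n^2+\sigma_s^2},\qquad n_{sm}=\E\min\{n_t,S_t\}.
\]
As in \cite{mpk}, whose bounds also divide by it, $n_{sm}$ is taken to be positive. The further assumptions of \cite{mpk}, boundedness and independence over time, will not be used.

\section{Online Matching Algorithm}
The social welfare $W$ is the total willingness to pay of the loads served, less the cost of GS. Let $s_t\le S_t$ be the number of D-RES units used in period $t$, and let $\tau^k$ be the period in which load $k$ is served. Then
\begin{equation}\label{eq:W}
W=c\sum_{t=1}^T s_t-\sum_{k\text{ served}} b^k(\tau^k-a^k).
\end{equation}
We call $b^k(\tau^k-a^k)$ the \emph{waiting cost} of $k$. By \eqref{eq:pi}, it lies in $[0,c)$.

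The oracle $M_o$ knows the whole realization and maximizes $W$. The competitive ratio of an online algorithm $M$ is
\[
\CR(M)=\frac{\E[W[M]]}{\E[W[M_o]]}.
\]
The two criteria of \cite{mpk} are as follows.

\begin{definition}
$M$ has \emph{convergence to optimality} (CO) if $\CR(M)\to1$ as $\sigma\to0$, the means being held fixed.
\end{definition}

\begin{definition}
A function $D$ bounds the \emph{deviation from optimality} of $M$ if $\CR(M)\ge1-D(\sigma)$.
\end{definition}

As in \cite{mpk}, the notation $O(\cdot)$ hides a factor that does not grow with $T$.

\subsection{Online Algorithm for the Case $\mu_n<\mu_s$}
In each period $t$, algorithm $M_1$ takes four steps.
\begin{enumerate}
\item List the active loads by decreasing criticality, breaking ties by earlier deadline.
\item Give D-RES to the first $S_t$ loads, or to all of them if there are fewer. Let $\mathcal I_s$ be the set so served.
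\item Give GS to each remaining load $i$ such that $\pi^i_t>\pi^j_t$ for some $j\in\mathcal I_s$.
\item Give GS to each remaining load whose deadline is $t$.
\end{enumerate}

\begin{theorem}\label{thm:1}
In the model of Section II, let $\mu_n<\mu_s$. Then $M_1$ satisfies CO, and for every $T$,
\[
\CR(M_1)\ \ge\ 1-\frac{\sqrt2}{n_{sm}}\sqrt{\sigma_n^2+\sigma_s^2}.
\]
\end{theorem}

The proof is in Appendix A. This is Theorem 1 of \cite{mpk} with an explicit constant, which stays bounded as the gap $\mu_s-\mu_n$ closes. The proof in \cite{mpk} displays an additional exponential factor, absorbed there into the $O(\cdot)$ of the statement; we do not track such a factor. Step 3 is essential to our argument, and we claim nothing for the variant without it that is simulated in \cite{mpk}.

\subsection{Online Algorithm for the Case $\mu_n\ge\mu_s$}
Let $\delta=\mu_n-\mu_s\ge0$. Algorithm $M_2$ adds one step to $M_1$, between steps 3 and 4.
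\begin{enumerate}
\item[3a)] Give GS to $g$ of the remaining loads that arrived in period $t$, or to all of them if there are fewer.
\end{enumerate}
In \cite{mpk} the quota $g$ is $\delta$, and no rounding rule is given. Since loads are whole units, we allow $g$ to be either $\lfloor\delta\rfloor$ or an integer nearest to $\delta$. In both cases $|\delta-g|\le\delta$.

\begin{theorem}\label{thm:2}
In the model of Section II, let $\mu_n\ge\mu_s$. With either rounding, $M_2$ satisfies CO, and for every $T$,
\begin{equation}\label{eq:thm2}
\CR(M_2)\ \ge\ 1-\frac{|\delta-g|+\sqrt2\,\sigma}{n_{sm}}.
\end{equation}
In particular, $\CR(M_2)\ge1-O(\mu_n-\mu_s)-O(\sigma)$. If $g$ is an integer nearest to $\delta$, then
\begin{equation}\label{eq:nearest}
\CR(M_2)\ \ge\ 1-\frac{2\sqrt2\,\sigma}{n_{sm}}.
\end{equation}
\end{theorem}

The proof is in Appendix B. Theorem \ref{thm:2} contains Theorem 2 of \cite{mpk}, whose deviation bound assumes that later loads are more critical.

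Integrality matters only for the rounding. If loads may be split, each count in Appendix A can be read as an amount of energy. Then $S_t$ and $g$ may be real, and $g=\delta$ gives \eqref{eq:thm2} with no offset.

\section{Case Study}
We consider two markets that can be analyzed by hand. Neither is needed for the proofs. In both, $T=2$, the supplies $S_1,S_2$ are independent, and every load has deadline $2$ and criticality $c/2$.

\emph{The linear rate.} Fix integers $1\le h\le m$. Let $n_t=m$, and let $S_t$ be $m-h$ with probability $1/3$ and $m+h$ otherwise. Then $\mu_n<\mu_s$, $\sigma=2\sqrt2\,h/3$ and $n_{sm}=m-h/3$, so $\sigma/n_{sm}\le\sqrt2\,h/m$.

Suppose that $S_1=m-h$ and that an online algorithm $M$ defers $w$ loads, without knowing $S_2$.
\begin{itemize}
\item If $S_2=m-h$, it earns at most $2c(m-h)-cw/2$. The oracle earns $2c(m-h)$ by deferring nothing.
\item If $S_2=m+h$, it earns at most $c(2m-h)+cw/2$. The oracle can earn $2cm-ch/2$ by deferring $h$ loads.
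\end{itemize}
The two losses are nonnegative and sum to at least $ch/2$, and each outcome has probability at least $1/9$. Since $W[M_o]\le2cm$, every online algorithm has
\[
1-\CR(M)\ \ge\ \frac{h}{36m}\ \ge\ \frac{\sigma}{51\,n_{sm}}.
\]
Among bounds that depend only on $\sigma/n_{sm}$, the linear rate of Theorem \ref{thm:1} is thus the best possible.

\emph{Rounding.} Let $n_t=2$, and let $S_t$ be $2$ with probability $\varepsilon\in(0,1)$ and $1$ otherwise. Then $\delta=1-\varepsilon$, and rounding down gives $g=0$. When $S_1=S_2=1$, algorithm $M_2$ makes one load wait and earns $3c/2$, against the oracle's $2c$. So $\CR(M_2)\to3/4$ as $\varepsilon\to0$, although $\sigma\to0$. Hence \eqref{eq:nearest} can fail for $g=\lfloor\delta\rfloor$, and for that rounding it matters that the means are fixed in the definition of CO.

\section{Conclusion}
The guarantees of \cite{mpk} for $M_1$ and $M_2$ follow from a count of the loads that begin a costly wait in each period. The count ignores the backlog and never examines the oracle's schedule. It gives explicit constants and removes the ordering assumption from the second theorem.

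\section*{Appendix A: Proof of Theorem \ref{thm:1}}
Let $M$ be $M_1$ or $M_2$, with $g=0$ in the case of $M_1$. Write $x^+=\max\{x,0\}$.

\emph{Step (i): On every realization,}
\begin{equation}\label{eq:key}
W[M]\ \ge\ c\sum_{t=1}^T\bigl(S_t-|n_t-S_t-g|\bigr).
\end{equation}

Call a load \emph{late} if its criticality is positive and it is not served on arrival. Let $L_t$ be the number of late loads that arrive in period $t$. Only late loads have a waiting cost, so \eqref{eq:W} gives $W[M]\ge c\sum_t(s_t-L_t)$.

Suppose that a late load $i$ arrives in period $t$. Step 2 did not serve it, so $\mathcal I_s$ has exactly $S_t$ members, and each $j\in\mathcal I_s$ has $b^j\ge b^i>0$. Step 3 did not serve it, so each $j\in\mathcal I_s$ also has $\pi^j_t\ge\pi^i_t=c$. By \eqref{eq:pi}, these two facts force $a^j=t$. Thus $S_t$ of the $n_t$ new loads receive D-RES. In $M_2$, step 3a did not serve $i$ either, so it served $g$ further new loads. Hence
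\[
L_t\le(n_t-S_t-g)^+,
\]
and this also holds if no late load arrives.

At least $n_t$ loads are active in period $t$, so $s_t\ge S_t-(S_t-n_t)^+$. As $g\ge0$, we obtain
\begin{align*}
s_t-L_t&\ge S_t-(S_t+g-n_t)^+-(n_t-S_t-g)^+\\
&=S_t-|n_t-S_t-g|,
\end{align*}
which proves \eqref{eq:key}.

\emph{Step (ii): Expectations.} We have
\begin{equation}\label{eq:dev}
\E|n_t-\mu_n|+\E|S_t-\mu_s|\le\sigma_n+\sigma_s\le\sqrt2\,\sigma .
\end{equation}
So \eqref{eq:key} and the triangle inequality give
\begin{equation}\label{eq:alg}
\E[W[M]]\ \ge\ cT\bigl(\mu_s-|\mu_n-\mu_s-g|-\sqrt2\,\sigma\bigr).
\end{equation}
By \eqref{eq:W}, no schedule earns more than $c\sum_t n_t$ or more than $c\sum_t S_t$. Serving every load on arrival, with D-RES while it lasts, earns $c\sum_t\min\{n_t,S_t\}$. Therefore
\begin{equation}\label{eq:opt}
cT\,n_{sm}\ \le\ \E[W[M_o]]\ \le\ cT\min\{\mu_n,\mu_s\}.
\end{equation}

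For $M_1$ with $\mu_n<\mu_s$, the right side of \eqref{eq:alg} is $cT(\mu_n-\sqrt2\,\sigma)$. Hence, by \eqref{eq:opt},
\[
1-\CR(M_1)=\frac{\E[W[M_o]]-\E[W[M_1]]}{\E[W[M_o]]}\le\frac{\sqrt2\,cT\sigma}{cT\,n_{sm}} .
\]
Finally, \eqref{eq:dev} gives $n_{sm}\ge\min\{\mu_n,\mu_s\}-\sqrt2\,\sigma$. So $n_{sm}$ stays away from zero as $\sigma\to0$, and CO follows. $\blacksquare$

\section*{Appendix B: Proof of Theorem \ref{thm:2}}
For $\mu_n\ge\mu_s$, inequalities \eqref{eq:alg} and \eqref{eq:opt} give
\[
\E[W[M_o]]-\E[W[M_2]]\le cT\bigl(|\delta-g|+\sqrt2\,\sigma\bigr).
\]
Dividing by $\E[W[M_o]]\ge cT\,n_{sm}$ proves \eqref{eq:thm2}.

Since $n_t-S_t$ is an integer, \eqref{eq:dev} gives
\[
\operatorname{dist}(\delta,\mathbb Z)\le\E|n_t-S_t-\delta|\le\sqrt2\,\sigma .
\]
Together with \eqref{eq:thm2}, this proves \eqref{eq:nearest}. It also shows that $\sigma$ can tend to zero with fixed means only if $\delta$ is an integer. In that case both roundings give $g=\delta$, and CO follows from \eqref{eq:thm2} and $n_{sm}\ge\mu_s-\sqrt2\,\sigma$. $\blacksquare$

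\end{document}
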